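# Learning to Benchmark in Every Dimension: The Bayes Error from the Square Root of the Samples Needed to Classify

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Bayes misclassification error can be estimated from $N$ labelled samples when the class densities are bounded and Sobolev smooth in $d$ variables. We construct an ensemble benchmark learner and prove that it attains the minimax rate for all $N$ and $d$, with constants that depend on neither. In high dimension, benchmarking is quadratically cheaper than classification. At accuracies for which learning a classifier takes $\Theta(d^k)$ samples, we show that $\Theta(d^{k/2})$ samples are necessary and sufficient for estimating the Bayes error. The results hold for every positive order of smoothness and require no lower bound on the densities.

## 1. Introduction

Let $(X,T)$ be a $d$-dimensional feature vector with a label in $\{1,\dots,\lambda\}$. Write $p_l$ for the prior probability of class $l$ and $f_l$ for its density. A classifier $\mathsf C$ has error rate $\mathcal E_{\mathsf C}=\Pr(\mathsf C(X)\ne T)$, and the smallest possible rate is the Bayes error

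$$\mathcal E=1-\int\max_l p_lf_l(x)\,dx .$$

Noshad, Xu and Hero (2019) gave the name *learning to benchmark* to the task of estimating $\mathcal E$ without first learning a good classifier. Earlier methods estimated divergence bounds on $\mathcal E$ (Berisha et al., 2016), and no rate of convergence is possible without assumptions (Antos et al., 1999).

The main theorem of Noshad et al. asserts a mean squared error (MSE) of $O(1/N)$ for densities that are bounded above and below and have at least $d$ derivatives. That rate cannot be attained under those assumptions (Proposition 6). The theorem also leaves the dependence on $d$ unspecified, although the intended applications have hundreds of features.

Two lines of work indicate what to expect instead. For the $L_1$ norm of a function of smoothness $\gamma$ in one-dimensional white noise, the optimal error is $(N\log N)^{-\gamma/(2\gamma+1)}$ (Lepski et al., 1999; Han et al., 2020). This saves only a logarithm over learning the function, as also happens for discrete distributions (Jiao et al., 2018).

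In high-dimensional *linear* models the saving is much larger. Kong and Valiant (2018) estimate the optimal error of a logistic model with isotropic Gaussian features from $O(\sqrt d)$ samples, and they ask about more general model classes. Lee et al. (2023) estimate the optimal value of a linear bandit with non-Gaussian features to accuracy $\delta$ from $2^{O(1/\delta)}\sqrt d$ samples. Smoothness classes in growing dimension have been studied for function estimation and detection (Ingster and Suslina, 2005; McDonald, 2017), but to our knowledge not for the Bayes error.

This paper replaces the theorem of Noshad et al. with one that is sharp in both $N$ and $d$. Its contributions are the following.

- We introduce a base learner, given by a product of damped random operators. It uses the Fourier coefficients in a set of size about $d^k$, yet its error is governed by $d^{k/2}/N$ (Theorem 1).
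- We prove that an ensemble of these learners benchmarks with the square root of the samples needed to classify, and that this is optimal. In high dimension, $N$ samples benchmark as accurately as $N^2$ samples classify, up to absolute constants (Theorems 2 and 3, Corollary 4).
- We determine the minimax rate for every $N$, $d$ and $\gamma>0$ (Theorem 5). For fixed $d$ it has the form suggested by the white noise results. What is new is the uniformity in $d$.
- We extend the $d^{k/2}$ sample size to any fixed number of classes (Theorem 7).

Section 2 defines the base learner. Section 3 builds the ensemble and states the main results. Section 4 treats several classes, and Section 5 concludes. Proofs are in the appendices.

## 2. Benchmark Learning for Binary Classification

We observe $N\ge3$ independent copies $(X_i,T_i)$ of $(X,T)$, with $X$ in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Code the two labels as $Y=\pm1$, and put $f=p_1f_1+p_2f_2$ and $g=p_1f_1-p_2f_2$. For classifiers with values $\pm1$,

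$$\mathcal E_{\mathsf C}=\tfrac12\Big(1-\int g\,\mathsf C\Big),\qquad \mathcal E=\tfrac12\big(1-\|g\|_1\big).\tag{1}$$

We write $\|\cdot\|_{\rm rms}=(\mathbb E|\cdot|^2)^{1/2}$, $\mathrm i=\sqrt{-1}$, and $e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$ for $\xi\in\mathbb Z^d$. The Euclidean norm of $\xi$ is $|\xi|$, and $|\xi|_0$ is its number of nonzero entries.

### 2.1 Projection Estimator

Fix $C_U\ge1$ and $\gamma,H>0$.

**Assumptions:**

**A.1.** The marginal density satisfies $f\le C_U$.

**A.2.** $|g|_\gamma^2:=\sum_\xi|\xi|^{2\gamma}|\hat g(\xi)|^2\le H^2$.

For $k\ge0$ let $\Lambda_k=\{\xi:|\xi|^2\le k\}$, $D_k=|\Lambda_k|$ and $K=\sum_{\xi\in\Lambda_k}e_\xi$. Each function

$$Z_i(x)=Y_iK(x-X_i)$$

is an unbiased estimate of the projection $h=K*g$. Since $|g|\le f$, A.1 gives $\|h\|_2^2\le C_U$. For integer $k$, A.2 gives

$$\|g-h\|_2\le a_{k+1},\qquad\text{where } a_k:=Hk^{-\gamma/2}.\tag{2}$$

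**Remark.** Data on $[0,1]^d$ can be moved to the torus without changing $\mathcal E$. Replacing each coordinate $x_l$ by $\pm x_l/2$, with independent random signs, preserves $C_U$ and doubles Euclidean Lipschitz constants. Lipschitz densities on the cube are therefore covered with $\gamma=1$ and $H$ independent of $d$.

For fixed $d$, Hölder densities of any order $\gamma$ are also covered. Substitute $x_l=\theta(u_l)$, where $\theta$ is a smooth increasing bijection of $[0,1]$ whose derivative vanishes to infinite order at both ends. The new densities are periodic and satisfy (2) for some $H$ by Jackson's theorem. Our upper bounds use A.2 only through (2).

### 2.2 Base Learner

The base learner estimates the characteristic function

$$\varphi(t)=\int e^{\mathrm ith(x)}dx .$$

For an integer $k\ge1$ and a damping parameter $0<\alpha\le1$, put $s=\alpha/(2k)$ and define

$$Qe_\xi=e^{-s|\xi|_0}e_\xi .$$

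This is the Markov operator that resamples each coordinate uniformly with probability $1-e^{-s}$. For $\alpha=0$ we set $Q=I$ and also allow $k=0$. We identify a bounded function with the operator of multiplication by it on $L^2(\mathbb T^d)$.

**Definition.** The base learner is

$$\widehat\varphi(t)=\Big\langle 1,\ \Big(I+\frac{\mathrm it}{N}QZ_NQ\Big)\cdots\Big(I+\frac{\mathrm it}{N}QZ_1Q\Big)1\Big\rangle .$$

Every factor maps trigonometric polynomials to trigonometric polynomials, so this is a finite sum.

### 2.3 Convergence Analysis

**Theorem 1.** *Assume A.1 and let $t\in\mathbb R$.*

*(a) If $\alpha=0$, then*

$$\|\widehat\varphi(t)-\varphi(t)\|_{\rm rms}^2\le D_k^{-1}\big(e^{2C_UD_kt^2/N}-1\big).$$

*(b) If $0<\alpha\le1$ and $\mu=(240d/\alpha)^{k/2}$, then*

$$\|\widehat\varphi(t)-\varphi(t)\|_{\rm rms}\le\big(e^{2C_U\mu t^2/N}-1\big)^{1/2}+6\sqrt{C_U}\,|t|\,\alpha^{1/4}.$$

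*Both bounds also hold for any number of classes and any coding $Y=y(T)\in[-1,1]$, with $g=\sum_ly(l)p_lf_l$.*

**Proof.** See Appendix A.

**Remark.** For fixed $k$, $D_k$ has order $d^k$, whereas $\mu$ has order $d^{k/2}$. The reason for the gain is as follows. Multiplication by $K$ can add a coordinate to the support of a frequency in about $d$ ways. Damping keeps supports small, so there are few ways to remove a coordinate. The variance counts closed walks, and these remove as many coordinates as they add.

## 3. Ensemble of Base Learners

### 3.1 Construction of the Ensemble Estimator

Following Lepski et al. (1999), we expand the absolute value in a Fourier series. The function $\operatorname{tri}(u)=\operatorname{dist}(u,2C_U\mathbb Z)$ is 1-Lipschitz and equals $|u|$ on $[-C_U,C_U]$. Its expansion is

$$\operatorname{tri}(u)=\frac{C_U}2-\sum_{l\ge1}w_l\cos(t_lu),\qquad t_l=\frac{(2l-1)\pi}{C_U},\quad w_l=\frac{4C_U}{\pi^2(2l-1)^2}.$$

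**Definition.** The ensemble estimator with cutoff $\Omega>0$ is

$$\mathcal F=\frac12-\frac{C_U}4+\frac12\sum_{t_l\le\Omega}w_l\operatorname{Re}\widehat\varphi(t_l).$$

For $0<\delta\le1$ we write $\bar\delta=\delta\big/\big(16\sqrt{C_U}\log(1+2C_U/\delta)\big)$.

**Theorem 2.** *Assume A.1.*

*(a) Let $\alpha=0$, $\bar D\ge\max(D_k,2)$ and $\Omega^2=N\log\bar D/(4C_U\bar D)$. Then, with $C$ depending only on $C_U$,*

$$\|\mathcal F-\mathcal E\|_{\rm rms}\le\frac12\|g-h\|_2+C\sqrt{\frac{\bar D}{N\log\bar D}}+C\,\frac{\bar D^{1/4}\log N}{\sqrt N}.$$

*(b) Let $k\ge1$, $\alpha=\bar\delta^4$ and $\Omega=2/\delta$. If $N\ge(240d)^{k/2}\,\bar\delta^{-2k-2}$, then*

$$\|\mathcal F-\mathcal E\|_{\rm rms}\le\frac12\|g-h\|_2+\delta .$$

**Proof.** See Appendix B.

### 3.2 Benchmarking Versus Learning

Define the minimax errors of benchmarking and of classification by

$$\mathcal R(N,d)=\inf_{\widehat{\mathcal E}}\sup\|\widehat{\mathcal E}-\mathcal E\|_{\rm rms},\qquad \mathcal L(N,d)=\inf_{\widehat{\mathsf C}}\sup\mathbb E\big[\mathcal E_{\widehat{\mathsf C}}-\mathcal E\big].$$

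The suprema run over all distributions satisfying A.1 and A.2.

**Theorem 3.** *Let $k\ge1$ be an integer and $0<\delta\le1$.*

*(a) We have*

$$\mathcal R(N,d)\le \tfrac12a_{k+1}+\delta\quad\text{if } N\ge(240d)^{k/2}\bar\delta^{-2k-2},$$

$$\mathcal L(N,d)\le a_{k+1}+\delta\quad\text{if } N\ge D_k/\delta^2 .$$

*(b) There is an absolute constant $c_0>0$ such that, whenever $3^\gamma a_k^2\le c_0$ and $D_k\ge1/c_0$,*

$$\mathcal R(N,d)\ge\tfrac16a_k\quad\text{if } N\le\sqrt{D_k},\qquad\qquad \mathcal L(N,d)\ge\tfrac13a_k\quad\text{if } N\le D_k .$$

**Corollary 4.** *Fix $\gamma,H,C_U$ and let $d\to\infty$.*

*(a) Fix $k$ and $\varepsilon$ with $3^\gamma a_k^2\le c_0$ and $a_{k+1}<\varepsilon<a_k/6$. The least $N$ with $\mathcal R(N,d)\le\varepsilon$ is $\Theta(d^{k/2})$. The least $N$ with $\mathcal L(N,d)\le\varepsilon$ is $\Theta(d^k)$.*

*(b) Let $N=d^\kappa$, where $\kappa\to\infty$ and $\log\kappa=o(\log d)$. Then*

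$$\frac16-o(1)\le\frac{\mathcal R(N,d)}{H(2\kappa)^{-\gamma/2}}\le\frac12+o(1),\qquad \frac13-o(1)\le\frac{\mathcal L(N,d)}{H\kappa^{-\gamma/2}}\le1+o(1).$$

*In particular, for every $\gamma$, $H$ and $C_U$,*

$$\frac16-o(1)\le\frac{\mathcal R(N,d)}{\mathcal L(N^2,d)}\le\frac32+o(1).$$

**Proof.** Both results are proved in Appendix C.

For any $H$ and any $k\ge4$, an $\varepsilon$ as in part (a) exists once $\gamma$ is large enough.

### 3.3 The Optimal Rate in Every Dimension

**Theorem 5.** *Let*

$$r(N,d)=\begin{cases}\Big(1+\dfrac{\log N}{\log(ed/\log N)}\Big)^{-\gamma/2},&\log N\le d,\\[3mm] d^{-\gamma/2}\,(N\log N)^{-\gamma/(2\gamma+d)},&\log N>d.\end{cases}$$

*There are $c,C>0$, depending only on $\gamma,H,C_U$, such that for all $N\ge3$ and $d\ge1$,*

$$c\,r(N,d)\le\mathcal R(N,d)\le C\,r(N,d).$$

*The ensemble estimator attains the upper bound.*

**Proof.** See Appendix D.

For fixed $d$ the usual classification rate is $N^{-\gamma/(2\gamma+d)}$ (Yang, 1999). Benchmarking thus turns $N$ samples into an effective $N\log N$ in fixed dimension, and into $N^2$ in the regime of Corollary 4.

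All our lower bounds use class densities with values in $[1/3,3]$, so assuming that the densities are bounded below does not help. Nor can the parametric rate be recovered by letting its constant depend on the distribution.

**Proposition 6.** *For every $d$ and every sequence of estimators $\widehat{\mathcal E}_N$, there is a distribution with equal priors and $C^\infty$ class densities valued in $[1/2,3/2]$ such that*

$$\limsup_{N\to\infty} N\,\mathbb E(\widehat{\mathcal E}_N-\mathcal E)^2=\infty.$$

**Proof.** See Appendix E.

**Remark.** Appendix C of Noshad et al. (2019) bounds the variance of the density ratio estimate at a single point by $O(1/N)$. At their radius $N^{-1/(2d)}$ a ball contains only about $\sqrt N$ samples, so this step fails.

## 4. Benchmark Learning for Multi-class Classification

Let there be $\lambda$ classes, and put $g_l=p_lf_l$ and $f=\sum_lg_l$. Define $\Psi(u)=\max_l\operatorname{tri}(u_l)$ on $\mathbb R^\lambda$. Under A.1,

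$$\mathcal E=1-\int\Psi(g_1,\dots,g_\lambda).$$

We approximate $\Psi$ by a trigonometric polynomial $\sum_{\|j\|_\infty\le2n}c_je^{\mathrm i\pi j\cdot u/C_U}$. Let $\widehat\varphi_j$ be the base learner for the coding $y(l)=j_l/(2n)$, and set

$$\mathcal H=1-\operatorname{Re}\sum_jc_j\,\widehat\varphi_j(2\pi n/C_U).$$

**Theorem 7.** *Assume A.1 and $\sum_l|g_l|_\gamma^2\le H^2$. Let $k\ge1$ and $0<\delta\le1$. For a suitable choice of $n$, $(c_j)$ and $\alpha$,*

$$\|\mathcal H-\mathcal E\|_{\rm rms}\le a_{k+1}+\delta\qquad\text{whenever}\quad N\ge(240d)^{k/2}(C/\delta)^{(\lambda+4)(k+1)},$$

*where $C$ depends only on $\lambda$ and $C_U$. Under the conditions of Theorem 3(b), every estimator has worst-case error at least $a_k/6$ over this class when $N\le\sqrt{D_k}$.*

**Proof.** See Appendix F.

## 5. Conclusion

We determined the minimax rate for estimating the Bayes error over Sobolev classes, uniformly in the sample size and the dimension. In high dimension the benchmark can be computed from the square root of the samples that a good classifier requires.

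Several questions remain. We have not shown that the power of $\delta$ in Theorem 2(b) is optimal. The constants in Theorem 5 depend on $\gamma$, and the absolute constants of Corollary 4(b) are proved only for $\log N=d^{o(1)}$. Finally, our results concern sample size. We make no claim about running time and report no experiments.

## Appendix A. Proof of Theorem 1

The proof uses only $|Y|\le1$ and A.1. Put $\tau=t/N$. For real $u$ we have $|(1+\mathrm iu)e^{-\mathrm iu}-1|\le u^2/2$, and hence

$$|(1+\mathrm iu)^N-e^{\mathrm iNu}|\le e^{Nu^2/2}-1.\tag{3}$$

We also use, for $v\ge0$,

$$(e^{2v}-e^v)+(e^{v/2}-1)^2\le e^{2v}-1.\tag{4}$$

**Part (a).** Write $D=D_k$, $v=C_UDt^2/N$ and $b=1+\mathrm i\tau h$. Then $\mathbb E\widehat\varphi=\int b^N$. Cauchy–Schwarz gives $h^2\le C_UD$ pointwise, so $|b|^{2N}\le e^v$. By (3) and convexity, the bias is at most

$$\int\frac{h^2}{C_UD}\,(e^{v/2}-1)\le\frac{e^{v/2}-1}D .$$

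Let $\Gamma(x,x')=\operatorname{Cov}(Z_1(x),Z_1(x'))$. As positive semidefinite kernels,

$$0\preceq\Gamma\preceq C_U\int K(x-z)K(x'-z)\,dz=C_UK(x-x').$$

By the Schur product theorem, the pointwise powers satisfy $\Gamma^j\preceq C_U^jK(x-x')^j$. Each Fourier coefficient of $K^j$ lies in $[0,D^{j-1}]$. Therefore

$$\operatorname{Var}\widehat\varphi=\sum_{j=1}^N\binom Nj\tau^{2j}\iint\Gamma(x,x')^j\,b(x)^{N-j}\,\overline{b(x')}^{\,N-j}\le\frac{e^v}D\sum_{j\ge1}\frac{v^j}{j!}.$$

Inequality (4) completes part (a).

**Part (b).** Put $A_i=QZ_iQ$ and $A=\mathbb EA_i=QhQ$. These operators are bounded and self-adjoint. For a Hilbert–Schmidt operator $R$ define

$$\Phi(R)=\sum_{\omega\in\Lambda_k}S_\omega RS_\omega^*,\qquad S_\omega=Qe_\omega Q .$$

The next lemma is analogous to the eigenvalue bound for Hamming balls used in coding theory (Friedman and Tillich, 2005).

**Lemma 8.** $\|\Phi(R)\|_{HS}\le\mu\|R\|_{HS}$.

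*Proof.* Let $q_\xi=e^{-s|\xi|_0}$. In the Fourier basis,

$$\Phi(R)_{\xi,\xi'}=\sum_{\omega\in\Lambda_k}q_\xi q_{\xi-\omega}q_{\xi'}q_{\xi'-\omega}\,R_{\xi-\omega,\xi'-\omega}.$$

Since $\Lambda_k=-\Lambda_k$, the map $\Phi$ is a symmetric matrix with nonnegative entries on $\ell^2(\mathbb Z^d\times\mathbb Z^d)$. Schur's test with weight $\beta^{|\xi|_0}$ bounds its norm by

$$\sup_\xi\ q_\xi\sum_{\omega\in\Lambda_k}\beta^{|\xi-\omega|_0-|\xi|_0}.$$

Take $z=\sqrt{\alpha/(32d)}\le1/2$ and $\beta=\min(1,4z/s)$. Note that $16z^2d/s=k$.

Bound the indicator of $\Lambda_k$ by $z^{|\omega|^2-k}$, so that the sum factors over coordinates. We have $\sum_{m\ne0}z^{m^2}\le4z$. A coordinate with $\xi_l=0$ thus contributes at most $1+4z\beta$, and any other coordinate at most $1+4z/\beta$. The expression under the supremum is at most

$$z^{-k}\exp\big(4z\beta(d-|\xi|_0)+(4z/\beta-s)|\xi|_0\big).$$

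If $\beta=4z/s$, the exponent is at most $16z^2d/s=k$. Otherwise $\beta=1<4z/s$, and the exponent is at most $4zd\le k$. So the norm is at most $(e/z)^k=(32e^2d/\alpha)^{k/2}\le\mu$. ∎

**Lemma 9.** *With $v=C_U\mu t^2/N$, we have $\mathbb E|\widehat\varphi(t)-\langle1,e^{\mathrm itA}1\rangle|^2\le e^{2v}-1$.*

*Proof.* We have $A_i=Y_i\sum_\omega\overline{e_\omega(X_i)}S_\omega$. Let $\Delta(R)=\mathbb E[(A_i-A)R(A_i-A)]$. For $R\succeq0$, A.1 and the orthogonality of the characters give

$$ARA+\Delta(R)=\mathbb E[A_iRA_i]\preceq C_U\Phi(R).$$

Both terms on the left are positive semidefinite, and the Hilbert–Schmidt norm is monotone on such operators. Lemma 8 therefore gives $\|\Delta(R)\|_{HS}\le C_U\mu\|R\|_{HS}$ for $R\succeq0$. Taking $R$ of rank one also gives $\|A\|^2\le C_U\mu$.

Let $B=I+\mathrm i\tau A$ and $x=v/N$, so that $\|B\|^2\le1+x$. Put $u_0=1$ and $u_i=(I+\mathrm i\tau A_i)u_{i-1}$. Then $\mathbb Eu_i=B^i1$. By independence, the covariance operator $V_i$ of $u_i$ satisfies

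$$V_i=BV_{i-1}B^*+\tau^2\Delta\big(V_{i-1}+(B^{i-1}1)(B^{i-1}1)^*\big).$$

It follows that

$$\|V_i\|_{HS}\le(1+2x)\|V_{i-1}\|_{HS}+x(1+x)^{i-1}.$$

Since $V_0=0$, induction gives $\|V_i\|_{HS}\le(1+2x)^i-(1+x)^i$. Comparing power series term by term,

$$\operatorname{Var}\widehat\varphi=\langle1,V_N1\rangle\le e^{2v}-e^v .$$

By (3) and the spectral theorem, $\|B^N-e^{\mathrm itA}\|\le e^{v/2}-1$. Now apply (4). ∎

The last lemma bounds the effect of damping. It must use only $\|h\|_2$, because $\|h\|_\infty$ can grow with $d$.

**Lemma 10.** $\|e^{\mathrm itA}1-e^{\mathrm ith}\|_2\le6\sqrt{C_U}\,|t|\,\alpha^{1/4}$.

*Proof.* Assume $t\ne0$. Let $W_0,W_1,W_2$ be the Markov chain with transition operator $Q$ and uniform initial law. Since $|\xi|_0\le k$ on $\Lambda_k$,

$$\sigma^2:=\mathbb E(h(W_1)-h(W_0))^2=2\langle h,(I-Q)h\rangle\le2sk\|h\|_2^2\le\alpha C_U .$$

For $M>0$ let $\chi(y)=\min(1,M/|y|)$, $\phi_r(y)=\chi(y)e^{\mathrm iry}$ and $\psi_r(y)=y\phi_r(y)$. Then $|\phi_r|\le1$, and $\psi_r$ is $(1+|r|M)$-Lipschitz. Put $u_r=\phi_r\circ h$. The value of $(A-h)u_r$ at $W_0$ is

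$$\mathbb E\Big[\big(h(W_1)-h(W_2)\big)\phi_r(h(W_2))+\psi_r(h(W_2))-\psi_r(h(W_0))\ \Big|\ W_0\Big].$$

Hence $\|(A-h)u_r\|_2\le\sigma(3+2|r|M)$.

The derivative in $r$ of $e^{\mathrm i(t-r)A}u_r$ is $\mathrm ie^{\mathrm i(t-r)A}(h-A)u_r$. Integrating and using unitarity,

$$\|e^{\mathrm itA}u_0-u_t\|_2\le\sigma(3|t|+t^2M).$$

Since $0\le1-\chi(y)\le|y|/M$, both $\|1-u_0\|_2$ and $\|e^{\mathrm ith}-u_t\|_2$ are at most $\sqrt{C_U}/M$. Add the three bounds and take $M=1/(|t|\alpha^{1/4})$. ∎

Lemmas 9 and 10 prove part (b). ∎

## Appendix B. Proof of Theorem 2

Comparison with integrals gives

$$\sum_{t_l>\Omega}w_l\le\frac2\Omega,\qquad\sum_{t_l\le\Omega}w_lt_l\le2\log(1+C_U\Omega).$$

Since $|g|\le C_U$, we have $\|g\|_1=\int\operatorname{tri}(g)$, which differs from $\int\operatorname{tri}(h)$ by at most $\|g-h\|_2$. Suppose that $\|\widehat\varphi(t)-\varphi(t)\|_{\rm rms}\le\eta|t|$ for all $|t|\le\Omega$. Then (1) and Minkowski's inequality give

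$$\|\mathcal F-\mathcal E\|_{\rm rms}\le\tfrac12\|g-h\|_2+\Omega^{-1}+\eta\log(1+C_U\Omega).\tag{5}$$

**Part (a).** The bound in Theorem 1(a) increases with $D_k$, so we may replace $D_k$ by $\bar D$. For $|t|\le\Omega$ the exponent is at most $\frac12\log\bar D$. Using $e^x-1\le xe^x$, we can take $\eta=\sqrt{2C_U/N}\,\bar D^{1/4}$. Since $\Omega\le\sqrt N$, the claim follows from (5).

**Part (b).** Suppose that

$$0<\varepsilon\le1,\qquad\alpha=\varepsilon^4,\qquad N\ge(240d)^{k/2}\varepsilon^{-2k-2},\qquad 2C_U\varepsilon^2t^2\le1 .$$

Then $\mu/N\le\varepsilon^2$. Since $e^x-1\le2x$ on $[0,1]$, Theorem 1(b) gives

$$\|\widehat\varphi(t)-\varphi(t)\|_{\rm rms}\le8\sqrt{C_U}\,\varepsilon|t| .\tag{6}$$

These conditions hold for $\varepsilon=\bar\delta$ and $|t|\le2/\delta$. Each of the last two terms of (5) then equals $\delta/2$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

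**Theorem 3(a).** The first bound follows from Theorem 2(b) and (2). For the second, let $\bar Z=N^{-1}\sum_iZ_i$. The classifier $\operatorname{sign}\bar Z$ has excess risk at most $\|g-\bar Z\|_1$, whose mean is at most $a_{k+1}+\sqrt{D_k/N}$.

**Theorem 3(b).** For $|g|\le1/2$, let $P_g$ be the law under which $X$ is uniform and $\mathbb E[Y|X]=g(X)$. It satisfies A.1. In this proof, $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in all other parameters.

*The prior.* Write $D=D_k$. Let $b_1,\dots,b_D$ be a real orthonormal basis of the span of $\{e_\xi:\xi\in\Lambda_k\}$, and let $\zeta$ be standard normal in $\mathbb R^D$. Put

$$U=D^{-1/2}\sum_j\zeta_jb_j,\qquad\rho=0.9\,a_k,\qquad g=\tfrac12\sin(2\rho U).$$

The field $U$ is stationary Gaussian, with unit variance and covariance function $K/D$.

For standard normals $V,V'$ with correlation $\varrho$,

$$\mathbb E[\sin(bV)\sin(bV')]=e^{-b^2}\sinh(b^2\varrho),\qquad\mathbb E[V'\sin(bV)]=b\varrho e^{-b^2/2}.$$

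Thus $g=\rho e^{-2\rho^2}U+g'$, where $g'$ has covariance function

$$\frac{e^{-4\rho^2}}4\sum_{j\ge3,\ j\text{ odd}}\frac{(4\rho^2)^j}{j!}(K/D)^j .$$

The Fourier coefficients of $(K/D)^j$ are nonnegative, sum to one, and vanish for $|\xi|^2>j^2k$. Since $j^2\le3^{j-1}$ for $j\ge3$,

$$\mathbb E|g'|_\gamma^2\le\rho^2k^\gamma\sum_{j\ge3}\frac{(4\cdot3^\gamma\rho^2)^{j-1}}{j!}=o(H^2).$$

In the same way, $\mathbb E\|g'\|_2^2=o(\rho^2)$.

Next, $\rho|U|_\gamma\le0.9H\|U\|_2$ and $\|U\|_2^2=|\zeta|^2/D$. So A.2 holds with probability $1-o(1)$. The variable $\|U\|_1$ has mean $\sqrt{2/\pi}$, and it has variance at most $1/D$ because it is $D^{-1/2}$-Lipschitz in $\zeta$. Therefore

$$\mathbb E\big(\|g\|_1/\rho-\sqrt{2/\pi}\big)^2=o(1).\tag{7}$$

Finally, for a fixed real $u\in L^2$, the map $\zeta\mapsto\int gu$ is odd and $\rho D^{-1/2}\|u\|_2$-Lipschitz. Gaussian concentration gives

$$\mathbb E\exp\Big(\int gu\Big)\le\exp\Big(\frac{\rho^2\|u\|_2^2}{2D}\Big).\tag{8}$$

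*Benchmarking.* We use the second moment method (Ingster and Suslina, 2003). Let $N^2\le D$ and let $\tilde g$ be an independent copy of $g$. By (8) with $u=N\tilde g$,

$$1+\chi^2\big(\mathbb EP_g^N,P_0^N\big)=\mathbb E\Big(1+\int g\tilde g\Big)^N\le\mathbb E\exp\Big(N\int g\tilde g\Big)\le e^{\rho^2/8}=1+o(1).$$

Samples from the mixture and from $P_0^N$ can thus be coupled to agree with probability $1-o(1)$. By (1) and (7), with probability $1-o(1)$ the samples agree, A.2 holds, and the two Bayes errors differ by at least $(1-o(1))\rho/\sqrt{2\pi}$. On this event the two absolute errors of any estimator add up to at least that difference. Hence

$$2\mathcal R\ge(1-o(1))\rho/\sqrt{2\pi}.$$

The bound follows because $0.9/\sqrt{8\pi}>1/6$.

*Classification.* We use the mutual information argument of Russo and Zou (2016). Let $N\le D$. The mutual information between $\zeta$ and the sample is at most

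$$N\,\mathbb E\,\mathrm{KL}(P_g\|P_0)\le N\,\mathbb E\|g\|_2^2\le N\rho^2.$$

For any learned classifier $\widehat{\mathsf C}$ and any $b>0$, the Donsker–Varadhan inequality and (8) give

$$b\,\mathbb E\int g\,\widehat{\mathsf C}\le N\rho^2+\frac{b^2\rho^2}{2D}.$$

Optimizing $b$ yields $\mathbb E\int g\,\widehat{\mathsf C}\le\rho^2\sqrt{2N/D}=o(\rho)$. By (1) and (7), the average excess risk is at least $(1-o(1))\rho/\sqrt{2\pi}$.

The excess risk is at most $\|g\|_2$, so by Cauchy–Schwarz the event that A.2 fails contributes only $o(\rho)$. The bound follows because $0.9/\sqrt{2\pi}>1/3$. ∎

**Corollary 4.** For real $u>0$ and $0<z<1$ we have $D_u\le z^{-u}\big(\sum_{m\in\mathbb Z}z^{m^2}\big)^d$. The choices $z=u/(4d)$ and $z=e^{-d/(2u)}$ give, respectively,

$$D_u\le(4ed/u)^u\quad(u\le2d),\qquad D_u\le(36u/d)^{d/2}\quad(u\ge d).\tag{9}$$

Also $D_k\ge2^k\binom dk\ge(2d/k)^k$ for integers $1\le k\le d$. So $D_k=\Theta(d^k)$ for fixed $k$, and part (a) follows from Theorem 3.

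For part (b), fix $0<\eta<1$. If $k\asymp\kappa$ and $\delta=\eta a_k$, then $D_k=d^{k(1+o(1))}$ and $\log(1/\bar\delta)=o(\log d)$. The conditions of Theorem 3(b) eventually hold. Apply Theorem 3 with $k=\lfloor2(1\mp\eta)\kappa\rfloor$ for the upper and lower bounds on $\mathcal R$, and with $k=\lfloor(1\mp\eta)\kappa\rfloor$ for those on $\mathcal L$. Then let $\eta\to0$. ∎

## Appendix D. Proof of Theorem 5

Write $r=r(N,d)$ and $y=(N\log N)^{1/(2\gamma+d)}$. When $\log N>d$ we have $r=d^{-\gamma/2}y^{-\gamma}$.

### Upper bound

We apply Theorem 2(a) together with (2).

Suppose first that $\log N\le d$ or $y<12$. Put

$$n_0=\min(\log N,d),\qquad x=ed/n_0\ge e,\qquad \ell=n_0/\log x,\qquad k=\lfloor\ell/8\rfloor .$$

By (9), $D_k\le(32x\log x)^{\ell/8}\le x^{5\ell/8}\le N^{5/8}$. With $\bar D=2N^{5/8}$, the error is at most

$$a_{k+1}+CN^{-3/16}\le C(1+\ell)^{-\gamma/2},$$

because $\ell\le\log N$. If $\log N\le d$, then $(1+\ell)^{-\gamma/2}=r$. Otherwise $\ell=d$ and $(1+\ell)^{-\gamma/2}\le12^\gamma r$.

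Now suppose that $\log N>d$ and $y\ge12$. Take $k=\lfloor dy^2/144\rfloor$, so that $a_{k+1}\le12^\gamma Hr$. By (9) we may take $\bar D=(y/2)^d$. Then $\log\bar D\ge\frac d2\log y\ge\log N/(4\gamma+2)$, and

$$\frac{\bar D}{N\log\bar D}\le C2^{-d}y^{-2\gamma}\le Cr^2 .$$

The last term of Theorem 2(a) is at most a constant times the middle term, since $\log N\le C\log\bar D$.

### Lower bound when $\log N\le d$

Let $\ell=\log N/\log(ed/\log N)$ and $j=\min(d,2\lceil\ell\rceil)$. At least $(12d/j)^j$ vectors have exactly $j$ nonzero entries, all in $\{\pm1,\dots,\pm6\}$.

This number is at least $N^2$. If $j=d$, it equals $12^d\ge N^2$. Otherwise $2\ell\le j\le4\log N$, and it is at least $(ed/\log N)^{2\ell}=N^2$.

Hence $D_k\ge N^2$ for $k=\max(72\lceil\ell\rceil,k_*)$. Since $D_k\ge\sqrt k$, a sufficiently large integer $k_*=k_*(\gamma,H)$ ensures the conditions of Theorem 3(b). That theorem gives $\mathcal R\ge a_k/6\ge cr$.

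### Lower bound when $\log N>d$

We use moment matching (Lepski et al., 1999; Cai and Low, 2011), with a constraint on the second moment as in Han et al. (2020). A partition into cubes would lose a power of $d$. We use instead the spherical cubes of Kindler et al. (2008), whose construction we recall in the form we need.

**Lemma 11.** *For every integer $m\ge1$ and $\sigma>0$, there is a partition of $\mathbb T^d$ into $m^d$ sets of equal volume with the following property. If $X$ is uniform and $\Xi$ is an independent standard normal vector, then $X$ and $X+\sigma\Xi$ lie in different sets with probability at most $2\pi m\sigma\sqrt d$.*

*Proof.* Let $\nu(x)=\prod_l2\cos^2(\pi x_l)\mathbf 1_{\{|x_l|<1/2\}}$ on $\mathbb R^d$. Its Fisher information matrix is $4\pi^2I$. By Cauchy–Schwarz, the total variation distance $\vartheta$ between its translates by $x$ and $x'$ is at most $\pi|x-x'|$.

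Draw independent uniform points $(z_j,u_j)\in[0,1)^d\times[0,2^d]$. Draw $j$ assigns $a\in\mathbb Z^d$ to $x$ if $u_j<\nu(x-z_j-a)$. At most one $a$ qualifies, and an assignment is made with probability $2^{-d}$. Let $R(x)$ be the first value assigned to $x$.

A draw assigns the same value to $x$ and $x'$ with probability $2^{-d}(1-\vartheta)$. It assigns a value to at least one of them with probability at most $2^{-d}(1+\vartheta)$. Hence

$$\Pr(R(x)\ne R(x'))\le2\vartheta\le2\pi|x-x'|.$$

Since $R(x+a)=R(x)+a$, the level sets of $x\mapsto R(mx)\bmod m$ are translates of each other in $\mathbb T^d$. Average over $X$ and $\Xi$, and fix a realization of the draws that does at least as well as the average. ∎

**Lemma 12.** *For each integer $n\ge1$ there are symmetric laws $\pi_0,\pi_1$ on $[-n,n]$ with equal moments up to order $2n$, second moment at most $6$, and $\mathbb E_{\pi_1}|\theta|-\mathbb E_{\pi_0}|\theta|\ge1/60$.*

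*Proof.* Use normalized measure on $[-\pi,\pi]$. The Fejér kernel $F(\phi)=\sin^2(n\phi/2)/(n\sin^2(\phi/2))$ satisfies $\int F=1$ and $2n/3\le\int F^2\le n$. The Jackson kernel $J=F^2/\int F^2$ has degree $2n-2$ and nonnegative Fourier coefficients. It satisfies

$$J(0)\ge n,\qquad\int\sin^2(\phi/2)\,J\le\frac3{2n^2}.\tag{10}$$

Let $\pi_0$ and $\pi_1$ be the laws of $n\sin\phi$ under the densities $J(\phi)(1+\cos4n\phi)$ and $J(\phi)(1-\cos4n\phi)$. For $j\le2n$, the function $J\sin^j\phi$ has degree less than $4n$. So both are probability laws and their moments agree up to order $2n$. By (10), the second moment is at most $6$.

The Fourier coefficient of $|\sin\phi|$ at $l$ is $-2/(\pi(l^2-1))$ for even $l$ and zero for odd $l$. Also $\sum_{l\text{ even}}\hat J(l)=(J(0)+J(\pi))/2\ge n/2$. Thus

$$\int|\sin\phi|\,J(\phi)\cos4n\phi\le-\frac{2}{\pi(6n)^2}\cdot\frac n2 ,$$

and the gap between the absolute means is at least $1/(18\pi)>1/60$. ∎

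*The priors.* Let $c_1$ be a small absolute constant, and let $c_2$ be small in terms of $c_1,\gamma,H$. Put

$$m=\lceil3y\rceil,\quad M=m^d,\quad n=\Big\lceil\frac{5\log N}d\Big\rceil,\quad\sigma=\frac{c_1}{2\pi m\sqrt d},\quad\varepsilon=c_2r .$$

Then $m\le4y$, $n\le6\log N/d$ and $N^{1/(2\gamma+1)}\le M\le N^4$.

Take the partition $B_1,\dots,B_M$ of Lemma 11. Under prior $b\in\{0,1\}$, draw $\theta_1,\dots,\theta_M$ independently from $\pi_b$ and set

$$G=\varepsilon\sum_j\theta_j\mathbf 1_{B_j},\qquad g(x)=\mathbb E_\Xi\, G(x+\sigma\Xi).$$

*Membership in the class.* With $u=\log N/d$, both $|G|$ and $|g|$ are at most

$$n\varepsilon\le6c_2\,u\,e^{-\gamma u/(2\gamma+1)}\le1/2 .$$

Since $\hat g(\xi)=e^{-2\pi^2\sigma^2|\xi|^2}\hat G(\xi)$,

$$\mathbb E|g|_\gamma^2\le C_\gamma\sigma^{-2\gamma}\varepsilon^2\le C_\gamma(8\pi/c_1)^{2\gamma}c_2^2\le H^2/100 .$$

*Separation.* Lemma 11 gives $\mathbb E\|g-G\|_1\le c_1\varepsilon\,\mathbb E|\theta_1-\theta_2|\le4c_1\varepsilon$. The variable $\|G\|_1$ has mean $\varepsilon\,\mathbb E_{\pi_b}|\theta|$ and variance at most $6\varepsilon^2/M$.

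Suppose $N\ge N_0(\gamma)$, so that $M$ is large. Under either prior, with probability at least $0.9$, A.2 holds and

$$\big|\|g\|_1-\varepsilon\,\mathbb E_{\pi_b}|\theta|\big|\le\varepsilon/240.$$

On these two events the Bayes errors are separated by at least $\varepsilon/240$.

*Indistinguishability.* If $(X,Y)\sim P_G$, then $(X-\sigma\Xi,Y)\sim P_g$. It therefore suffices to compare the two mixtures of $P_G^N$.

Given the features, the labels in different cells are independent. In a cell with $N_j$ points, their density relative to uniform signs is

$$\sum_S\varepsilon^{|S|}\,\mathbb E_{\pi_b}\theta^{|S|}\prod_{i\in S}Y_i,$$

where $S$ runs over the subsets of those points. The two densities have squared $L^2$ distance at most $\sum_{l>2n}\binom{N_j}l(n\varepsilon)^{2l}$.

We have $\mathbb E\binom{N_j}l\le(eN/(Ml))^l$. For $l>2n$,

$$\frac{eNn^2\varepsilon^2}{Ml}\le\frac{eNn\varepsilon^2}{2M}\le3ec_2^2\,3^{-d}\le\frac{e^{-d}}2 .$$

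The expected squared distance is therefore at most $e^{-2nd}$. By Jensen's inequality and a sum over the cells, the two mixtures are within $Me^{-nd}\le1/N$ in total variation.

Every test between the two priors thus has error probabilities with sum at least $1/2$. Remove the two exceptional events, each of probability at most $0.1$. Every estimator then errs by at least $\varepsilon/480$ with probability at least $0.15$ at some distribution in the class. This proves $\mathcal R\ge cr$ for $N\ge N_0$.

If $N<N_0$, then $d<\log N_0$, and $\mathcal R(N,d)\ge\mathcal R(N_0,d)\ge c\ge cr$. ∎

## Appendix E. Proof of Proposition 6

We randomize the distribution, as in Antos et al. (1999). For $j\ge1$ choose disjoint intervals of length $v_j=2^{-j}$ in the first coordinate. Split the $j$th interval into $M_j$ equal pieces, where $M_j^{1/4}\sqrt{v_j}\ge8j$. Inside each piece place a smooth function $\psi_{jl}(x_1)$ with

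$$|\psi_{jl}|\le1,\qquad\int\psi_{jl}=0,\qquad\int|\psi_{jl}|=\frac{v_j}{2M_j}.$$

Put $\varepsilon_j^2=\sqrt{M_j}/(N_jv_j)$. Choose $N_j$ increasing and so large that every function $\varepsilon_j\sum_l\pm\psi_{jl}$ has $C^j$ norm at most $2^{-j-1}$.

Independently for each $j$, let $g_j$ be zero with probability $1/2$, and otherwise such a function with uniform random signs. Then $g=\sum_jg_j$ is $C^\infty$, has integral zero and satisfies $|g|\le1/2$. So $P_g$ has equal priors and class densities $1\pm g$.

Condition on all terms other than $g_j$. The supports are disjoint. At sample size $N_j$, the $\chi^2$ divergence of the signed mixture from the case $g_j=0$ is therefore at most

$$\prod_l\cosh\big(N_j\varepsilon_j^2\|\psi_{jl}\|_2^2\big)-1\le e^{1/8}-1 .$$

The Bayes errors in the two cases differ by $\varepsilon_jv_j/4\ge2j/\sqrt{N_j}$. Hence, for every $j$,

$$\mathbb E_g\,P_g^{N_j}\Big(|\widehat{\mathcal E}_{N_j}-\mathcal E|\ge j/\sqrt{N_j}\Big)\ge\frac14 .$$

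By the reverse Fatou lemma, there is a fixed $g$ for which these probabilities have upper limit at least $1/4$. For this $g$, the quantity $N_j\,\mathbb E(\widehat{\mathcal E}_{N_j}-\mathcal E)^2$ is unbounded. ∎

## Appendix F. Proof of Theorem 7

Let $n=\lceil4C_U\sqrt\lambda/\delta\rceil$. Let $\phi\in[-\pi,\pi]^\lambda$ have independent coordinates with the density $J$ of Lemma 12. Define the coefficients $c_j$ by

$$\Psi_n(u):=\mathbb E\,\Psi(u+C_U\phi/\pi)=\sum_{\|j\|_\infty\le2n-2}c_je^{\mathrm i\pi j\cdot u/C_U}.$$

The function $\Psi$ is 1-Lipschitz for the Euclidean norm, and $\phi_l^2\le\pi^2\sin^2(\phi_l/2)$. So (10) gives

$$\|\Psi_n-\Psi\|_\infty\le2C_U\sqrt\lambda/n\le\delta/2.$$

Parseval's identity and Cauchy–Schwarz give $\sum_j|c_j|\le C_U(4n)^{\lambda/2}$.

Let $h_l=K*g_l$. Replacing $(g_l)$ by $(h_l)$ changes $\int\Psi$ by at most $(\sum_l\|g_l-h_l\|_2^2)^{1/2}\le a_{k+1}$. At $t=2\pi n/C_U$, the target of $\widehat\varphi_j(t)$ is $\int\exp(\mathrm i\pi\sum_lj_lh_l/C_U)$.

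Apply (6) with $\varepsilon=(\delta/C)^{2+\lambda/2}$ and $\alpha=\varepsilon^4$. Its conditions hold when $C=C(\lambda,C_U)$ is large enough, and then

$$\|\mathcal H-\mathcal E\|_{\rm rms}\le a_{k+1}+\frac\delta2+16\pi\sqrt{C_U}\,n(4n)^{\lambda/2}\varepsilon\le a_{k+1}+\delta .$$

For the lower bound, give prior probability zero to all but two classes and use the distributions $P_g$ of Appendix C. They satisfy $\sum_l|g_l|_\gamma^2=|g|_\gamma^2/2$, so the same proof applies. ∎
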